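# FUNCTION VALUES IN PLACE OF LINE SEARCHES: ORDERS OF CONVERGENCE FOR SMOOTH STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\tau(\nu)>1$ solve $t^\nu(t-1)=1$. In $n$ variables, the classical R-orders are $\tau(n)$ for the secant method and $\tau(n-1)$ for variable metric methods with exact line searches. For strongly convex functions with bounded Hessian and Lipschitz third derivatives, we give a method of order $\tau(n-m)$ with $m\sim\sqrt{2n/\log_2 n}$. It uses one function and gradient evaluation per iteration and no line search. No deterministic method with this information can exceed $m=(1+o(1))\sqrt n$, even if it is also given all function values on each search line. If only the Hessian is Lipschitz, and a fixed number $q\ge1$ of extra function values is allowed per iteration, the best possible $m$ is $(1+o(1))\sqrt{2qn}$, with or without line searches.

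## 1. Introduction

Consider the problem of minimizing $f(x)$, $x\in R^n$, with one evaluation of the gradient $g$ per iteration. For $p\ge2$, let $\mathcal F_p$ be the class of functions whose $p$-th derivatives are Lipschitz and whose Hessians lie between two positive multiples of the identity. Let $x^*$ be the minimizer and $e_k=\|x_k-x^*\|$. The *order* of a method on $\mathcal F_p$ is its worst R-order,

$$\inf_{f\in\mathcal F_p}\ \liminf_{k\to\infty}\ \big(\max\{1,\ln(1/e_k)\}\big)^{1/k}. \tag{1.1}$$

For real $\nu\ge0$ define $\tau(\nu)>1$ by

$$\tau^\nu(\tau-1)=1. \tag{1.2}$$

This is the order that results from an estimate $e_{k+1}=O(e_ke_{k-\nu})$. It decreases with $\nu$, and $\tau(\nu)-1\sim(\ln\nu)/\nu$. We shall say that a method of order $\tau(n-m)$ *saves $m$ dimensions*.

The secant method has order $\tau(n)$ when its steps are uniformly independent, see Ortega and Rheinboldt, 1970. Griewank, Schlenkrich and Walther, 2006, obtain this order for an adjoint update without the independence assumption, and describe it as the best to be expected on general systems of equations.

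With exact line searches, all members of the Broyden class produce the same points (Dixon, 1972). The sharpest classical estimate for these points is $e_{k+1}=O(e_ke_{k-n+1})$, a saving of one dimension. It too assumes independent directions, see Schuller, 1974, and Powell, 1984, and it can fail otherwise (Xu and Hu, 2026). Stoer, 1975, proves order $2^{1/n}$ for approximate searches. Nazareth, 1982, shows that Dixon's theorem and conjugacy on quadratics survive inexact searches if the directions are redefined. This raises the question of whether the speed of exact searches can also be had without them.

We show that it can be exceeded, and we bound the possible excess. Call a deterministic method a *$q$-method* if at iteration $k$ it obtains $f(x_k)$ and $g(x_k)$, then $f$ at up to $q$ further points, and then chooses $x_{k+1}$. In a *$q$-method with line searches*, the last step is replaced by the following: the method names a line through $x_k$, is given $f$ on the whole line, and chooses $x_{k+1}$ on it. Arithmetic is exact, and neither arithmetic nor storage is restricted. Our results are these.

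1. On $\mathcal F_3$, a $0$-method without line searches has order at least $\tau(n-1)$ for every $n$, and greater than $\tau(n-1)$ for $n\ge4$. As $n\to\infty$ it saves at least $(1-o(1))\sqrt{2n/\log_2n}$ dimensions.

2. On $\mathcal F_p$, for fixed $p\ge3$, no $0$-method saves more than $(1+o(1))\sqrt n$ dimensions, even with line searches.

3. On $\mathcal F_2$, for fixed $q\ge1$, the greatest possible saving is $(1+o(1))\sqrt{2qn}$, whether or not line searches are allowed.

The first result uses the cubic interpolation of Davidon's, 1959, line search. Biggs, 1971, and Zhang, Deng and Chen, 1999, use such interpolation to improve the curvature estimate along the latest step. Ford and Moghrabi, 1996, use function values in multi-step updates. The new point here is to apply it to many *old* iterates, whose secant equations have become too inaccurate to use. The bounds in the other direction use an adversary who alters the function without altering past answers, as in Brent, Winograd and Wolfe, 1973, and Nemirovsky and Yudin, 1983.

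## 2. Main Results

Fix an integer $m$ with $1\le m\le n$, and put

$$\nu=n-m,\qquad N=m(m+1)/2,\qquad G=\nabla^2f(x^*).$$

By symmetry, $\nu$ secant equations determine all of $G$ except an $m\times m$ block. The block can be found from $N$ curvatures.

**Lemma 2.1:** For almost all vectors $a_1,\dots,a_\nu,b_1,\dots,b_N$, the only symmetric matrix $E$ with $Ea_i=0$ and $b_j^TEb_j=0$ for all $i,j$ is $E=0$.

**Proof:** The Gram determinant of this linear system is a polynomial in the vectors, so one example suffices. Let the $a_i$ be the last $\nu$ coordinate vectors. Let the $b_j$ be all sums of two, possibly equal, of the first $m$ coordinate vectors. ∎

Curvatures are available without new evaluations. Where the third derivatives are Lipschitz,

$$s^T\nabla^2f(x)s=6\,[f(x+s)-f(x)]-[4g(x)+2g(x+s)]^Ts+O(\|s\|^4). \tag{2.1}$$

Indeed, the formula is exact for cubics, and Taylor's theorem bounds the remainder. Thus a point at distance $h$ supplies a secant equation with error $O(h)$, but a curvature with error $O(h^2)$.

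We now define two methods. Method I has $q=0$ and $L=\nu+N$. Method II has $L=\nu$ and requires $q(\nu+1)\ge N$. In both, let $\rho>1$ be the largest number such that

$$\rho^\nu(\rho-1)\le1,\qquad \rho^L(\rho-1)\le2. \tag{2.2}$$

Choose unit vectors $v_j,v_{j1},\dots,v_{jq}$, periodic in $j$ with period $n+N+1$, such that the conclusion of Lemma 2.1 holds for every ordered selection of $\nu+N$ different vectors from one period. Almost every choice will do.

A *run* with parameter $t\in(0,1)$ uses the lengths $h_k=t^{\rho^k+1}$, $k\ge0$. It first applies the iteration $z\leftarrow z-g(z)/i$, $i=1,2,\dots$, until $\|g(z)\|\le th_L$. It then takes

$$x_k=z+h_kv_k,\qquad 0\le k\le L, \tag{2.3a}$$

$$x_{k+1}=x_k-B_k^{-1}g_k+h_{k+1}v_{k+1},\qquad k\ge L, \tag{2.3b}$$

where $g_k=g(x_k)$. The matrix $B_k$ is the symmetric least squares solution of the following equations, in which $s_j=x_j-x_k$. Both methods use

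$$\big(Bs_j-g_j+g_k\big)/h_j=0,\qquad k-\nu\le j<k. \tag{2.4a}$$

Method I adds

$$\big(s_j^TBs_j-6[f(x_j)-f(x_k)]+[4g_k+2g_j]^Ts_j\big)/h_j^2=0,\qquad k-L\le j<k-\nu. \tag{2.4b}$$

Method II instead adds, for $1\le i\le q$,

$$v_{ji}^TBv_{ji}-2\big[f(x_j+h_jv_{ji})-f(x_j)-h_jg_j^Tv_{ji}\big]/h_j^2=0,\qquad k-\nu\le j\le k. \tag{2.4c}$$

The run is abandoned if $\|g_k\|>h_k/t$, or if $B_k$ fails to be unique and positive definite. A new run is then begun with $t$ halved. The first run has $t=1/2$.

Two features should be noted.

1. There is no line search, and no constant associated with $f$ need be known.

2. The last term of (2.3b) is meant to dominate the error of the quasi-Newton step. It fixes the direction of $x_{k+1}-x^*$, so no independence assumption is needed.

**Theorem 2.1:** From any starting point, Method I has order at least $\rho$ on $\mathcal F_p$, $p\ge3$, and Method II has order at least $\rho=\tau(\nu)$ on $\mathcal F_2$.

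**Proof:** Let $\nabla^2f\succeq\alpha I$, $\alpha>0$. For large $i$, the preliminary iteration multiplies the error by at most $1-\alpha/i$, so it ends. In a run that is never abandoned, $e_k\le\|g_k\|/\alpha\le t^{\rho^k}/\alpha$. Finitely many earlier evaluations do not affect (1.1). It is therefore enough to show that a run with sufficiently small $t$ is never abandoned.

Below, constants depend on $f$ and the chosen vectors, but not on $t$ or $k$. We prove by induction that

$$\|x_j-x^*-h_jv_j\|\le\sqrt t\,h_j. \tag{2.5}$$

For $j\le L$ this follows from $\|z-x^*\|\le th_L/\alpha$. Suppose it holds for $j\le k$, where $k\ge L$. Then $\|g_j\|=O(h_j)$, so the gradient test is passed.

For $j<k$ we have $h_k/h_j\le t^{\rho-1}$, and hence

$$s_j/h_j=v_j+O(\sqrt t+t^{\rho-1}).$$

The linear map acting on $B$ in (2.4) is thus a small perturbation of one of finitely many injective maps. Its least singular value is bounded away from zero.

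Put $\epsilon_k=\max\{h_{k-\nu},h_{k-L}^2\}$. At $B=G$, the left sides of (2.4a) and (2.4c) are $O(h_j)$ by Taylor's theorem. Those of (2.4b) are $O(h_j^2+h_k)$ by (2.1). All are $O(\epsilon_k)$. Hence $B_k$ is unique, $\|B_k-G\|=O(\epsilon_k)$, and $B_k$ is positive definite. Consequently

$$\|x_k-B_k^{-1}g_k-x^*\|=O(\epsilon_kh_k).$$

By (2.2), $\epsilon_k\le t^{(\rho-1)\rho^k+1}$, so $\epsilon_kh_k\le th_{k+1}$. This gives (2.5) for $j=k+1$. ∎

**Corollary 2.1:** With suitable $m$, the order of Method I on $\mathcal F_3$ is

- (a) at least $\tau(n-1)$ for all $n$;
- (b) greater than $\tau(n-1)$ for $n\ge4$;
- (c) at least $\tau\big(n-(1-o(1))\sqrt{2n/\log_2n}\,\big)$ as $n\to\infty$.

For fixed $q\ge1$, the order of Method II on $\mathcal F_2$ is at least $\tau\big(n-(1-o(1))\sqrt{2qn}\,\big)$.

**Proof:** In Method I, $\rho=\tau(\nu)$ whenever $\tau(\nu)^N\le2$. This holds for $m=1$, giving (a). Since $\ln\tau(\nu)\sim(\ln\nu)/\nu$, it also holds for some $m\sim\sqrt{2n/\log_2n}$, giving (c).

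For (b) take $m=2$. Both inequalities (2.2) are strict at $\tau(n-1)$, because $\tau(n-1)\le\tau(3)<\sqrt2$.

For Method II take the largest $m$ with $m(m+1)/2\le q(n-m+1)$. ∎

For example, Method I saves two dimensions for $n\ge8$, three for $n\ge22$, and four for $n\ge43$. For $n=1$ we recover the known order 2 of cubic interpolation, see Tamir, 1979.

## 3. Limits on the Order of Any Method

Fix a $q$-method with line searches. We treat two cases together:

$$\text{(A)}\quad p=2,\ \ K=qn;\qquad\qquad\text{(B)}\quad p\ge3,\ \ q=0,\ \ K=\lceil n/2\rceil.$$

We shall repeatedly move the minimizer by a perturbation that leaves all past answers unchanged. Its main factor is a quadratic that is singular along the recent search lines and satisfies about $K$ further scalar conditions.

Write $P_V$ for the orthogonal projection on a subspace $V$, and $\mathcal S(V)$ for the symmetric matrices with range in $V$. For a space $\mathcal E$ of symmetric matrices, with basis $\{E_i\}$ orthonormal in the trace inner product, put

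$$T_{\mathcal E}(X)=\sum_iE_iXE_i .$$

This map is independent of the basis, is self-adjoint, and preserves the semidefinite order. It is additive over orthogonal sums of spaces, and $\operatorname{tr}T_{\mathcal E}(I)=\dim\mathcal E$. A calculation in the standard basis gives, for symmetric $X$,

$$T_{\mathcal S(V)}(X)=\tfrac12\big(P_VXP_V+\operatorname{tr}(P_VX)\,P_V\big). \tag{3.1}$$

In particular, $T_{\mathcal E}(I)\preceq(\dim V)I$ if $\mathcal E\subseteq\mathcal S(V)$.

Let $\Lambda_k$ be the search line through $x_{k-1}$ on which $x_k$ is chosen, and let $\ell_k$ be its direction. Let $Y_k$ be the set of extra points at iteration $k$. The method starts at $x_1$. For $j\le1$ set $x_j=x_1$, $\Lambda_j=\{x_1\}$, $\ell_j=0$, $Y_{j-1}=\emptyset$ and $d_j=1$. Set also $z_0=x_1$ and $U_0=R^n$.

Stage $k\ge1$ begins once $\Lambda_k$ has been named. It has four steps.

**(i)** Choose an integer $\nu_k\in[n/2,n]$ and put $a=a_k=k-\nu_k$. Let $V_k$ be the orthogonal complement of the vectors

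$$\ell_j\ \ (a<j\le k),\qquad x_{k-1}-z_{k-1},\qquad y-z_{k-1}\ \ (y\in Y_{k-1}).$$

The flat $z_{k-1}+V_k^\perp$ then contains $x_a$, $Y_{k-1}$, and $\Lambda_j$ for $a<j\le k$. Let $\mathcal A_k$ consist of the $E\in\mathcal S(V_k)$ such that

$$(y-x_a)^TE(y-x_a)=0 \tag{3.2}$$

for $y\in Y_a\cup\dots\cup Y_{k-1}$ in case (A), and for $y\in\{x_{a-K+1},\dots,x_a\}$ in case (B). These are at most $K$ conditions.

**(ii)** Choose a subspace $\mathcal E_k\subseteq\mathcal A_k$ and a unit vector $w_k\in U_{k-1}\cap V_k$.

**(iii)** Form the function $f_k$ defined below. Let $z_k$ be its minimizer, and write $z_k-z_{k-1}=d_ku_k$ with $d_k>0$ and $\|u_k\|=1$.

**(iv)** Answer the method from $f_k$ on $\Lambda_k$, at $x_k$ and on $Y_k$. Let $\mathcal E_k'$ consist of the $E\in\mathcal E_k$ that also satisfy (3.2) for $y\in Y_k$. Let $U_k$ be spanned by the eigenvectors of $\Sigma_k=T_{\mathcal E_k'}(u_ku_k^T)$ with eigenvalues at least $1/n$.

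Observe that $\Sigma_k=JJ^*$, where $J$ is the map $E\mapsto Eu_k$ on $\mathcal E_k'$. Hence $\Sigma_k\preceq I$ and $U_k\subseteq V_k$. Moreover $w_{k+1}=Eu_k$ for some $E\in\mathcal E_k'$ with $\|E\|_F\le\sqrt n$. With this $E$ and a small $\eta>0$, define

$$f_1(x)=\tfrac12\|x-z_0-w_1\|^2,\qquad f_{k+1}=f_k-\eta2^{-k}Q_k\mu_k, \tag{3.3a}$$

$$Q_k(x)=\tfrac12(x-z_{k-1})^TE(x-z_{k-1}). \tag{3.3b}$$

To define $\mu_k$, fix a smooth $\chi$ that is supported in the unit ball and equals 1 near the origin. Put $\lambda_j(x)=w_j^T(x-z_{j-1})$ for $j\ge1$, and $\lambda_j\equiv1$ for $j\le0$. With $a=a_k$, let

$$\text{(A)}\quad\mu_k(x)=R\,\chi\big((x-z_k)/R\big),\qquad R=d_a/4, \tag{3.3c}$$

$$\text{(B)}\quad\mu_k(x)=\lambda_a(x)\,R^{p-2}\chi\big((x-z_k)/R\big),\qquad R=d_{a-K}/4. \tag{3.3d}$$

**Lemma 3.1:** Let $\eta$ be sufficiently small, depending on $n$ and $p$. At each completed stage,

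$$\operatorname{tr}(P_{U_k}W)\ \ge\ w_k^TT_{\mathcal E_k}(W)w_k-q-2\qquad\text{for all }0\preceq W\preceq I. \tag{3.4}$$

If the construction never stops, then $f_k$ converges to some $f\in\mathcal F_p$ on which the method generates the points $x_k$. For this function $e_k\ge d_k/2$, and $D_k=\ln(1/d_k)$ satisfies

$$D_{k+1}\le D_k+D_{a_k}+(p-2)D_{a_k-K}+O(k). \tag{3.5}$$

**Proof:** Constants here depend only on $n$ and $p$. We show by induction that

$$\|u_j-w_j\|\le1/(2n)\quad(j\ge1),\qquad d_j\le\sqrt\eta\,d_{j-1}\quad(j\ge2). \tag{3.6}$$

We have $u_1=w_1$. Suppose (3.6) holds for $j\le k$. Summing the displacements gives

$$d_j/2\le\lambda_j(z_k)\le2d_j,\qquad j\le k. \tag{3.7}$$

On the support of $\mu_k$ we have $\|x-z_{k-1}\|\le5R$, and in case (B) also $|\lambda_a|\le9R$. Thus $Q_k\mu_k$ is $R^{p+1}$ times a function of $(x-z_k)/R$ whose derivatives up to order $p+1$ are uniformly bounded. As $R\le1$, the derivatives of $Q_k\mu_k$ up to that order are $O(1)$. The same holds at earlier stages, so $\nabla^2f_{k+1}=I+O(\eta)$ everywhere.

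Next, $\nabla Q_k(z_k)=d_kw_{k+1}$ and $|Q_k(z_k)|\le d_k^2/2$. The gradient $\nabla\mu_k(z_k)$ vanishes except in case (B) with $a\ge1$. In that case its norm is at most $2\mu_k(z_k)/d_a$, and $d_k\le\sqrt\eta\,d_a$. Since $\nabla f_k(z_k)=0$, it follows that

$$z_{k+1}-z_k=\eta2^{-k}\mu_k(z_k)\,d_k\,\big(w_{k+1}+O(\sqrt\eta)\big).$$

Here $0<\mu_k(z_k)\le1$, so (3.6) holds for $j=k+1$. Taking logarithms and using (3.7) gives (3.5).

For (3.4), use $\Sigma_k\preceq P_{U_k}+I/n$ to obtain

$$\operatorname{tr}(P_{U_k}W)\ge u_k^TT_{\mathcal E_k'}(W)u_k-1.$$

Replacing $\mathcal E_k'$ by $\mathcal E_k$ changes the right side by at most $q$, since the codimension is at most $q$. Replacing $u_k$ by $w_k$ changes it by at most 1, since $\|T_{\mathcal E_k}(W)\|\le n$.

We now check that $Q_k\mu_k$ changes no answer given up to stage $k$.

- The quadratic $Q_k$ and its gradient vanish on $z_{k-1}+V_k^\perp$, and hence on $\Lambda_j$ for $a<j\le k$. Since $E(x_a-z_{k-1})=0$, condition (3.2) says that $Q_k(y)=0$.
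- For $1\le j\le k$, the function $\lambda_j$ vanishes on $\Lambda_j\cup Y_{j-1}$. By (3.7), this set is at distance at least $d_j/2$ from $z_k$. It therefore misses the support of $\mu_k$ if $j\le a$ in case (A), or if $j\le a-K$ in case (B).
- In case (B) there remain the indices $j\ge1$ with $a-K<j\le a$. Since $\nu_a\ge K$, the factor $\lambda_a$ vanishes on $\Lambda_j$. At $x_j$ both $\lambda_a$ and $Q_k$ vanish, so the gradient of the product vanishes too.

The perturbations are uniformly summable together with their derivatives up to order $p+1$. The limit $f$ thus lies in $\mathcal F_p$, reproduces every answer, and has minimizer $x^*=\lim z_k$. Finally $\lambda_k(x_k)=0$ and $\lambda_k(x^*)\ge d_k/2$, so $e_k\ge d_k/2$. ∎

We want the delays $\nu_k$ to be as long as possible while step (ii) remains feasible. The next lemma achieves this by mixing two kinds of stage. Its count of matrix products is modelled on the count of walks in a graph, compare Blakley and Roy, 1965.

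**Lemma 3.2:** Assume $q\ge1$ in case (A). Fix $0<\delta<1/4$ and an even integer $r\ge2$, and put

$$m=\Big\lceil\sqrt{2K/(1-2\delta)}\,\Big\rceil,\qquad M=\lceil4m/\delta^2\rceil.$$

For large $n$, the construction can be continued indefinitely in cycles of the following form: two *short* stages with $\nu_k=n-M$, then between $r/2$ and $r$ *long* stages with $\nu_k\ge n-\lceil(1+\delta)m\rceil$.

**Proof:** Constants now depend only on $q,\delta,r$. Both $m$ and $M$ are of order $\sqrt n$, so the delays used below lie in $[n/2,n]$. We have $V_1=R^n$. For $k\ge2$, the inclusion $U_{k-1}\subseteq V_{k-1}$ gives

$$\dim(U_{k-1}\cap V_k)\ge\dim U_{k-1}-q-2-\max\{0,a_{k-1}-a_k\}. \tag{3.8}$$

We show that a cycle which starts with $\dim U\ge\delta^2m$ can be completed and ends with the same property. The property holds for $U_0$.

*Short stages.* Take $\mathcal E_k=\mathcal A_k$, and let $\mathcal N$ be its orthogonal complement in $\mathcal S(V_k)$. Put $c=\dim(U_{k-1}\cap V_k)$. Since $\operatorname{tr}T_{\mathcal N}(I)\le K$, we can choose $w_k$ with $w_k^TT_{\mathcal N}(I)w_k\le K/c$. Applying (3.4) and (3.1) to $W=P_{V_k}-P_{U_k}$ gives $0\ge\frac12\operatorname{tr}W-K/c-q-2$. That is,

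$$\dim U_k\ge\dim V_k-2K/c-2q-4. \tag{3.9}$$

Here $\dim V_k\ge M-q-1$ and $2K\le m^2$. Also $a_k\ge a_{k-1}$ at a short stage. At the first short stage, therefore, $c\ge\delta^2m-O(1)$, and so $\dim U_k\ge3m/\delta^2-O(1)$. At the second, (3.9) gives $\dim U_k\ge M-\delta^2m$.

*Long stages.* Let these be numbered $k,k+1,\dots$. Keep the same index

$$a=k-n+\lceil(1+\delta)m\rceil$$

for all of them. By (3.8),

$$\dim(U_{k-1}\cap V_k)\ge(1+\delta-\delta^2)m-O(1)\ge m.$$

Choose an $m$-dimensional subspace $V$ of this intersection, and put

$$\mathcal E_{k+i}=\mathcal S(V)\cap\mathcal A_k\cap\dots\cap\mathcal A_{k+i},\qquad S_i=\tfrac1mT_{\mathcal E_{k+i}}.$$

Then $\dim\mathcal E_k\ge m^2/2-K\ge\delta m^2$, and $0\preceq S_i^j(I)\preceq I$ for every power $j$.

Because $a$ is fixed, $\mathcal E_{k+i+1}$ has codimension at most $(q+2)m+q$ in $\mathcal E_{k+i}$. Thus $S_i-S_{i+1}$ preserves the semidefinite order, and $\operatorname{tr}(S_i-S_{i+1})(I)=O(1)$. Write

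$$S_i^j-S_{i+1}^j=\sum_{l=0}^{j-1}S_i^l(S_i-S_{i+1})S_{i+1}^{j-1-l}.$$

Applied to $I$, each term is positive semidefinite, and by self-adjointness its trace is at most $\operatorname{tr}(S_i-S_{i+1})(I)$. Hence

$$S_i^j(I)\succeq S_{i+1}^j(I),\qquad\operatorname{tr}\big(S_i^j(I)-S_{i+1}^j(I)\big)=O(1),\qquad j\le r. \tag{3.10}$$

For $0\le i<r$, choose $w_{k+i}$ to maximize

$$\pi_i=w_{k+i}^T\,S_i^{r-i}(I)\,w_{k+i}$$

over the unit vectors allowed in step (ii). Put $\pi_r=1$ and $c_i=\dim U_{k+i}$, so that $c_i\le m$. Since $S_0$ is self-adjoint and $r$ is even, Jensen's inequality gives

$$\pi_0\ge\frac{\langle P_V,S_0^rP_V\rangle}{m}\ge\Big(\frac{\langle P_V,S_0P_V\rangle}{m}\Big)^r=\Big(\frac{\dim\mathcal E_k}{m^2}\Big)^r\ge\delta^r.$$

By (3.4), the trace of $S_i^{r-i-1}(I)$ over $U_{k+i}$ is at least $m\pi_i-O(1)$. If $i<r-1$, then (3.8) and (3.10) give the same bound for the trace of $S_{i+1}^{r-i-1}(I)$ over $U_{k+i}\cap V_{k+i+1}$. Therefore

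$$c_i\pi_{i+1}\ge m\pi_i-O(1),\qquad0\le i<r. \tag{3.11}$$

Inductively $\pi_i\ge\delta^r-O(1/m)$. The traces are thus positive, so the intersections are nonzero and each choice is possible.

End the cycle at the first $i\ge r/2-1$ for which $c_i\ge\delta^2m$. If no $i\le r-1$ qualified, we would have $\prod_{i<r}(c_i/m)\le\delta^{r+2}$. But multiplying the inequalities (3.11) shows that this product is at least $(1-o(1))\delta^r$, a contradiction for large $n$. ∎

**Theorem 3.1:** Fix $\varepsilon>0$, $q\ge1$ and $p\ge3$. For all sufficiently large $n$:

- (A) every $q$-method with line searches has order at most $\tau\big(n-(1+\varepsilon)\sqrt{2qn}\,\big)$ on $\mathcal F_2$;
- (B) every $0$-method with line searches has order at most $\tau\big(n-(1+\varepsilon)\sqrt n\,\big)$ on $\mathcal F_p$.

**Proof:** Let $p,q,K$ be those of the corresponding case of the construction. Apply Lemma 3.2 with $r\ge20/\delta^3$, taking $\delta$ so small that

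$$\bar m=(1+3\delta)m\le(1+\varepsilon/2)\sqrt{2K}$$

for large $n$. Put $\rho=\tau(n-\bar m)$ and $\xi=\rho-1=\rho^{\bar m-n}$. By Lemma 3.1 it suffices to prove that $D_k=O(\rho^k)$.

Since $\xi\sim(\ln n)/n$, we have $\xi M\to0$ and $\rho^{-K}\le\sqrt\xi=o(\xi m)$. Hence, uniformly in $j$,

$$\theta_j:=\rho^{-\nu_j}\big(1+(p-2)\rho^{-K}\big)=\xi\big[1+\xi(n-\nu_j-\bar m)+o(\xi m)\big].$$

The quantity $n-\nu_j-\bar m$ is at most $1-2\delta m$ at a long stage, and at most $M-2\delta m$ at a short one. The weights $\xi\rho^{j-k}$, $j<k$, sum to at most 1. Those of the short stages sum to at most $2\xi/(1-\rho^{-r/2})=(4+o(1))/r$. For large $n$ and all $k$, therefore,

$$\sum_{j=1}^{k-1}\rho^{j-k}\theta_j\le1-2\delta\xi m+\frac{4\xi M}{r}+o(\xi m)\le1-\delta\xi m.$$

Now fix such an $n$. Suppose $D_j\le\Gamma\rho^j$ for all $j<k$, recalling that $D_j=0$ for $j\le1$. Summing (3.5) gives

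$$D_k\le(1-\delta\xi m)\Gamma\rho^k+O(k^2).$$

If $\Gamma$ is large enough, independently of $k$, this is at most $\Gamma\rho^k$. The result follows by induction. ∎

## 4. Specialization to Quadratic Functions

On a quadratic, $G$ satisfies (2.4) exactly. Whenever $B_k$ is unique, therefore, $B_k=G$ and $x_k-B_k^{-1}g_k=x^*$. A successful run of Method II identifies the quadratic from $\nu+1$ iterations, provided that

$$(n-\nu)(n-\nu+1)/2\le q(\nu+1). \tag{4.1}$$

No $q$-method, even with line searches, can do so when (4.1) fails. Its $\nu$ search lines lie in a flat of dimension $\nu$. Counting dimensions, some nonzero quadratic vanishes with its gradient on that flat and also vanishes at all the extra points. A small multiple of it can be added to $f$ undetected. Thus, by Corollary 2.1 and Theorem 3.1, for fixed $q\ge1$ the best saving on $\mathcal F_2$ is asymptotically the one predicted by the quadratic case.

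For $q=0$ the count (4.1) predicts no saving, and on $\mathcal F_2$ this is nearly right. To see this, take $n\ge16$ and use case (A) with $K=0$ and only short stages, with $M=8$. Inequalities (3.8) and (3.9) keep $\dim U_k\ge3$, and (3.5) then bounds the order by $\tau(n-8)$. On this class, complete knowledge of $f$ along every search line saves a bounded number of dimensions. One function value per iteration taken *off* the line saves about $\sqrt{2n}$.

On $\mathcal F_3$ the quadratic case is misleading. For a quadratic, (2.4b) is merely a consequence of an old secant equation, yet for general functions it yields an unbounded saving. We have determined the best saving for $q=0$ only to within a factor of order $\sqrt{\log n}$: it lies between $(1-o(1))\sqrt{2n/\log_2n}$ and $(1+o(1))\sqrt n$. All these results concern asymptotic orders in exact arithmetic, and we make no claim about performance at fixed precision.
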